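# On the rate of penalization for convex Nash games involving the obstacle problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Equilibria of convex Nash games governed by the obstacle problem are known to be approximable by penalization, along subsequences and without a rate. We determine the rate for games with zero obstacle, bounded source, distributed controls with quadratic costs, and linear state costs whose non-negative weights add up to one. We consider convex penalties with polynomial bounds and penetration depth $\delta$. For one player the control error is $O(\delta^{1/2})$. For two players and any bounded domain of dimension $d\ge3$, we construct data for which the penalized equilibrium has $L^2$-distance at least $c\,\delta^{1/3}$ from **every** Nash equilibrium. For $d=2$ the same holds up to a logarithm. An upper bound of order $\delta^{1/3}$ holds for any number of players. For the penalty of Hintermüller and Stengl, with parameter $\gamma$ and fixed smoothing width, the exact worst-case order for $d\ge3$ is therefore $\gamma^{-1/6}$. For $d\ge2$ there is a single game for which every larger exponent fails.

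## 1 Introduction

Nash games in which the players act on a common variational inequality (VI) are usually treated by replacing the VI with a smooth equation. We refer to [HS20] for function spaces, to [HST20] for finite dimensions, and to [HSK15] for the related case of state constraints. Choosing the regularization parameter requires an error estimate. For a single player, such estimates were obtained by Schiela and Wachsmuth [SW13]. For several players acting on an obstacle problem, the results known to us concern only accumulation points.

Our starting point is the work of Hintermüller and Stengl [HS20]. They show that the solution operator of the obstacle problem is convex with respect to the pointwise order, so that convex, isotone state costs lead to convex games. They then prove that penalized equilibria have a subsequence converging weakly to a Nash equilibrium [HS20, Lemma 34]. The proof uses compactness of capacitary measures and gives no rate. One might hope that convexity restores the rate known for one player. We show that it does not, even for linear state costs.

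Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded domain, and let $S$ be the solution operator of the obstacle problem for $-\Delta$ with lower obstacle zero. Player $\nu\in\{1,\dots,N\}$ solves

$$
\text{minimize }\int_\Omega g_\nu y\,dx+\tfrac12\|u_\nu\|_{L^2}^2\ \text{ over }u_\nu\in L^2(\Omega),\quad\text{subject to } y=S\Big(f+\sum_{i=1}^Nu_i\Big).\tag{1}
$$

Here $|f|\le1$, $g_\nu\ge0$ and $\sum_\nu g_\nu=1$. In the penalized game, the state solves

$$
-\Delta y-\beta(-y)=f+\sum_{i=1}^Nu_i,\qquad y\in H_0^1(\Omega).\tag{2}
$$

The function $\beta$ is a convex penalty which reaches size one at a depth of order $\delta$ and obeys the polynomial bounds of Definition 1. The penalized game has a unique equilibrium $u^\beta$, whereas the set $\mathcal E$ of equilibria of (1) may be a continuum. Our main result is that, for two players, $d\ge3$ and small $\delta$,

$$
c\,\delta^{1/3}\le\sup_{f,g_1,g_2}\operatorname{dist}(u^\beta,\mathcal E)\le C\,\delta^{1/3}.
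$$

For $d=2$ the lower bound holds with $\delta/|\log\delta|$ in place of $\delta$. The sum of the controls always converges with order $\delta^{1/2}$. The loss therefore lies in how the players share their effort.

In our construction, the regions of interest of the two players are separated by a sphere. The exact state touches the obstacle on many tiny balls along this sphere. These balls have enough capacity to screen the players from each other in every equilibrium, but too little volume to be noticed by the penalty. The penalized adjoint states therefore leak through the sphere. The capacity scaling is borrowed from the homogenization of perforated domains [CM82].

Section 2 fixes the notation. Section 3 describes the equilibria and gives the upper bound. Section 4 contains the construction, from which Section 5 derives the lower bounds. The appendix proves an auxiliary estimate that is used only for the upper bound.

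## 2 Notation and Preliminaries

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$, and $B_r$ for the open ball of radius $r$ about the origin. For $v\in L^2(\Omega)$, the function $y=S(v)\in H_0^1(\Omega)$ is characterized by

$$
y\ge0,\qquad \xi:=-\Delta y-v\ge0,\qquad\langle\xi,y\rangle=0.
$$

It is the smallest non-negative supersolution of $-\Delta y=v$; see [KS80, Chapter II].

Throughout, we fix $\kappa\in(0,\frac12]$ and $k\ge2$. Unless stated otherwise, positive constants $c,C$ depend only on $\Omega$, $\kappa$ and $k$.

**Definition 1.** A *penalty of depth* $\delta>0$ is a convex, globally Lipschitz function $\beta\in C^1(\mathbb R)$ which vanishes on $(-\infty,0]$ and satisfies

$$
\kappa\min\{\tau,\tau^k\}\le\beta(\tau\delta)\le\kappa^{-1}(1+\tau)^k\qquad\text{for all }\tau\ge0.
$$

The penalties of [HS20] belong to this class; see Section 5.2. We denote by $S_\beta(v)$ the solution of (2) with right-hand side $v$. Both $S$ and $S_\beta$ are convex with respect to the pointwise order [HS20, Examples 8 and 9].

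**Definition 2.** Data $f,g_1,\dots,g_N\in L^\infty(\Omega)$ are *admissible* if $|f|\le1$, $g_\nu\ge0$ and $\sum_\nu g_\nu=1$. We denote the set of Nash equilibria of (1) by $\mathcal E$ and put

$$
\operatorname{dist}(u,\mathcal E):=\inf_{u'\in\mathcal E}\max_\nu\|u_\nu-u'_\nu\|.
$$

For $0\le m\in L^\infty(\Omega)$, let $T_m$ be the inverse of $-\Delta+m$ with zero boundary values. It is self-adjoint on $L^2(\Omega)$ and preserves order. It maps $L^\infty(\Omega)$ into $W^{2,p}_{\rm loc}(\Omega)$ for all $p<\infty$, and hence into $C^1(\Omega)$. The operator $S_\beta$ is Gâteaux differentiable, with $S_\beta'(v)=T_m$ for $m=\beta'(-S_\beta(v))$.

Following [DMG94], we consider the set

$$
\mathcal K:=\{P\in H_0^1(\Omega):P\ge0,\ \mu_P:=1+\Delta P\ge0\}.
$$

Its elements satisfy $P\le w:=T_01\in L^\infty(\Omega)$.

The function $P=T_m1$ belongs to $\mathcal K$, is positive in $\Omega$, and has $\mu_P=mP$. Testing its equation with $\min\{1,nP\}$ and letting $n\to\infty$ gives $\int\mu_P\le|\Omega|$. For bounded $g$, the quotient $\theta_g:=T_mg/P$ satisfies $|\theta_g|\le\|g\|_{L^\infty}$. For bounded $g,\tilde g$, the product $P\theta_g\theta_{\tilde g}$ has a square integrable gradient and is dominated by a multiple of $P$, so it lies in $H_0^1(\Omega)$. Division by $T_m1$ is a standard device; compare [ADFJM19].

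Finally, let $G$ be the fundamental solution of $-\Delta$, and set

$$
\phi_r:=\mathbb 1_{B_r}/|B_r|,\qquad\Gamma_r:=G-G*\phi_r.
$$

Then $\Gamma_r(x)=r^{2-d}\Gamma_1(x/r)$. The function $\Gamma_1\in W^{1,1}(\mathbb R^d)$ is radially decreasing, positive in $B_1$, and zero outside $B_1$. We have the mean value identity

$$
v*\phi_r-v=\Gamma_r*\Delta v.\tag{3}
$$

If $U_r$ denotes the $r$-neighborhood of an open set $U$, differentiating (3) gives

$$
\|\nabla v\|_{L^1(U)}\le C\big(r^{-1}\|v\|_{L^1(U_r)}+r\|\Delta v\|_{L^1(U_r)}\big).\tag{4}
$$

## 3 Penalized Nash Games

In this section the data are admissible and $\beta$ is a penalty of depth $\delta$. Let $P$ and $P_\beta$ be the minimizers over $L^2(\Omega)$ of the strongly convex functionals

$$
\Psi(Q):=\int_\Omega S(f-Q)\,dx+\tfrac12\|Q\|^2,\qquad\Psi_\beta(Q):=\int_\Omega S_\beta(f-Q)\,dx+\tfrac12\|Q\|^2.
$$

We call them the *aggregates*. They do not depend on the weights $g_\nu$.

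**Lemma 3.** *The following assertions hold.*

*(i) If $u\in\mathcal E$, then $p_\nu:=-u_\nu$ satisfies $0\le p_\nu\in H_0^1(\Omega)$, $-\Delta p_\nu\le g_\nu$ and $\sum_\nu p_\nu=P$.*

*(ii) The penalized game has exactly one equilibrium $u^\beta$. With $y_\beta:=S_\beta(f-P_\beta)$ and $m_\beta:=\beta'(-y_\beta)$, one has $u_\nu^\beta=-T_{m_\beta}g_\nu$ and $P_\beta=T_{m_\beta}1$.*

*(iii) The maps $f\mapsto P$ and $f\mapsto P_\beta$ are non-expansive in $L^2(\Omega)$.*

*Proof.* ad (i): The functionals $F_\nu(v):=(g_\nu,S(v))$ are convex and continuous. Thus $u=-p$ is an equilibrium if and only if $p_\nu\in\partial F_\nu(f-\sum_ip_i)$ for all $\nu$. Summing these inclusions gives the optimality condition for $\Psi$ at $\sum_\nu p_\nu$.

Every subgradient $p$ of $F_\nu$ lies in $H_0^1(\Omega)$, because $F_\nu$ is Lipschitz for the $H^{-1}$-norm. It is non-negative because $F_\nu$ is isotone. For $0\le\varphi\in C_c^\infty(\Omega)$, the supersolution property gives $S(v-\Delta\varphi)\le S(v)+\varphi$. Hence $(p,-\Delta\varphi)\le(g_\nu,\varphi)$.

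ad (ii): The equilibrium conditions now read $p_\nu=S_\beta'(f-\sum_ip_i)g_\nu$. Their sum is the optimality condition for $\Psi_\beta$. It determines $\sum_ip_i=P_\beta$, and thus each $p_\nu$. Conversely, the functions $T_{m_\beta}g_\nu$ add up to $P_\beta$ and therefore satisfy the equilibrium conditions.

ad (iii): With $F=\sum_\nu F_\nu$, we have $P\in\partial F(f-P)$. For two sources $f,f'$, monotonicity gives $(P-P',f-f')\ge\|P-P'\|^2$. The same argument applies to $P_\beta$. ∎

All subgradients and gradients in this proof lie between $0$ and $w$. Consequently, a closed convex control constraint containing $\{u:-w\le u\le0\}$ changes neither $\mathcal E$ nor $u^\beta$. Our examples therefore also fit the setting with bounded admissible sets used in the proof of [HS20, Lemma 34].

**Example 4.** Let $N=2$, $g_1=g_2=\frac12$ and $f=\alpha w$ with small $\alpha>0$. For $\tau\in[0,1]$, put $p_1=\tau f$ and $p_2=(1-\tau)f$. Then

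$$
(g_\nu,S(v))\ge(\nabla p_\nu,\nabla S(v))\ge(p_\nu,v),
$$

with equality at $v=0$. Hence $-p\in\mathcal E$ for every $\tau$, while the penalized equilibria are symmetric. Only for $\tau=\frac12$ can the two adjoint equations share one capacitary measure. The other values give equilibria of the kind asked for after [HS20, Lemma 34].

The aggregates are estimated as in the one-player theory; compare [SW13].

**Lemma 5.** *One has $y_\beta\ge-C\delta$, $m_\beta\le C/\delta$ and $\|P_\beta-P\|\le C\delta^{1/2}$.*

*Proof.* For any $v\in L^2(\Omega)$, testing the difference of the state equations with $(S_\beta(v)-S(v))^+$ gives $S_\beta(v)\le S(v)$.

Now let $v=f-P_\beta$, and choose $\tau=(1+\|w\|_{L^\infty})/\kappa$. Then $v+\beta(\tau\delta)\ge0$. Testing (2) with $(-y_\beta-\tau\delta)^+$ yields $y_\beta\ge-\tau\delta$. By convexity,

$$
m_\beta\le\beta'(\tau\delta)\le\beta((\tau+1)\delta)/\delta\le C/\delta.
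$$

The function $y_\beta+\tau\delta$ is a non-negative supersolution, so

$$
S(f-P_\beta)\le y_\beta+C\delta.\tag{5}
$$

It follows that

$$
\tfrac12\|P_\beta-P\|^2\le\Psi(P_\beta)-\Psi(P)\le\Psi_\beta(P_\beta)+C\delta-\Psi_\beta(P)\le C\delta.\qquad∎
$$

**Theorem 6.** *For all admissible data there is $u^*\in\mathcal E$ such that every penalty $\beta$ of depth $\delta$ satisfies*

$$
\max_\nu\|u_\nu^\beta-u_\nu^*\|\le C\delta^{1/3}.
$$

*Proof.* Let $\beta,\tilde\beta$ have depths $\delta,\tilde\delta$. Lemma 3, Lemma 5 and Proposition 18 in the appendix give

$$
\|u_\nu^\beta-u_\nu^{\tilde\beta}\|\le C\|P_\beta-P_{\tilde\beta}\|^{2/3}\le C(\delta+\tilde\delta)^{1/3}.
$$

Hence the penalized equilibria have a common limit $u^*$ as the depth tends to zero, and the estimate holds. By (5) and $S_\beta\le S$, no player in (1) can gain more than $C\delta$ by deviating from $u^\beta$. Continuity of the costs gives $u^*\in\mathcal E$. ∎

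### 3.1 Games with a Prescribed Aggregate

We will construct sources for which $P$ is known exactly and $P_\beta$ approximately.

**Definition 7.** Let $U\subset\Omega$ be open. A *regular pair in $U$* consists of $\hat P\in\mathcal K\cap C_c^1(U)$ and $0\le\hat y\in C_c^2(U)$ such that

$$
\mu_{\hat P}\in L^\infty(\Omega),\qquad\hat y\,\mu_{\hat P}=0,\qquad|\hat P-\Delta\hat y|\le1.
$$

Its *source* is $\hat P-\Delta\hat y$.

A finite sum of regular pairs in disjoint open sets is again a regular pair.

**Lemma 8.** *Let $f$ be the source of a regular pair $(\hat P,\hat y)$.*

*(i) The exact aggregate is $P=\hat P$.*

*(ii) Let $Q\in\mathcal K$ and $b\in C_c^2(\Omega)$ satisfy $\mu_Q\in L^\infty(\Omega)$ and $b\mu_Q\ge0$. Put $\rho:=f-Q-\Delta b$ and $k':=k/(k-1)$. Then*

$$
\|P_\beta-Q\|^2\le\|\rho\|\,\|P_\beta-Q\|+\frac C\delta\int_\Omega b^+P_\beta\,dx+C\delta^{1+\frac1{2k}}\|\mu_Q\|_{L^{k'}}.
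$$

*Proof.* ad (i): We have $S(f-\hat P)=\hat y$. For every $v\in L^2(\Omega)$,

$$
\int_\Omega S(v)\,dx\ge(\nabla\hat P,\nabla S(v))\ge(\hat P,v),
$$

with equality at $v=f-\hat P$. This is the optimality condition for $\Psi$ at $\hat P$.

ad (ii): Put $z:=-y_\beta$ and $e:=P_\beta-Q$. The state and adjoint equations give

$$
e=\rho+\beta(z)+\Delta(b-z),\qquad\Delta e=\beta'(z)P_\beta-\mu_Q.
$$

Testing the first identity with $e$ and using the second, we obtain

$$
\|e\|^2=(\rho,e)+\int\big(\beta(z)-z\beta'(z)\big)P_\beta-\int\beta(z)Q-\int b\mu_Q+\int b\,m_\beta P_\beta+\int z\mu_Q.
$$

Convexity gives $\beta(z)\le z\beta'(z)$. Thus the second, third and fourth terms on the right are non-positive. The fifth is bounded using $m_\beta\le C/\delta$.

For the last term, observe that

$$
-\Delta(\hat y+z)+\beta(z)=P_\beta-P.
$$

Test this with $\min\{1,n(\hat y+z)^+\}$ and let $n\to\infty$. Since $\hat y+z>0$ wherever $\beta(z)>0$, Lemma 5 gives

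$$
\int_\Omega\beta(z)\,dx\le\|P_\beta-P\|_{L^1}\le C\delta^{1/2}.
$$

As $z\le C\delta$, Definition 1 implies $(z^+/\delta)^k\le C\beta(z)$. Hence $\|z^+\|_{L^k}\le C\delta^{1+1/(2k)}$, and Hölder's inequality completes the proof. ∎

## 4 Construction of Slowly Converging Games

For $0<\delta<1$, put

$$
\lambda=\lambda(\delta):=\begin{cases}1,&d\ge3,\\|\log\delta|,&d=2.\end{cases}
$$

The construction takes place in one ball. We allow a background source outside the ball and a small perturbation, so that the construction can later be repeated on infinitely many scales.

**Proposition 9.** *Let $B=B_{2R}(x_0)$ with $R\le1$ and $\overline B\subset\Omega$. There is $c_B>0$, depending only on $\Omega,R,\kappa,k$, with the following property.*

*Let $(P^\circ,y^\circ)$ be a regular pair in $\Omega\setminus\overline B$ with source $f^\circ$. For every sufficiently small $\delta$ there is a regular pair in $B$, with source $\hat f$ satisfying $|\hat f|\le R$, such that*

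$$
\operatorname{dist}(u^\beta,\mathcal E)\ge c_B(\delta/\lambda)^{1/3}
$$

*for all penalties $\beta$ of depth $\delta$ and all admissible two-player data with*

$$
\|f-f^\circ-\hat f\|\le\delta,\qquad g_1=\mathbb 1_{B_R(x_0)}\ \text{ on }B.\tag{6}
$$

The proof occupies the rest of this section. We take $x_0=0$ and write

$$
\Sigma:=\partial B_R,\qquad t:=|x|-R,\qquad A_r:=\{|t|<r\}.
$$

Surface measure on $\Sigma$ is denoted by $\sigma$.

We use a small parameter $\eta\in(0,1)$. In this section, $c$ and $C$ may also depend on $R$, but never on $\eta$, $\delta$ or the background pair. All assertions are made for $\eta$ below a threshold depending on these constants, and then for $\delta$ below a threshold that may also depend on $\eta$ and the background pair.

### 4.1 Choice of the Data

Define the lengths

$$
s:=\eta^3(\delta/\lambda)^{1/3},\qquad L:=\eta^{-2}s,\qquad\ell:=(s/\eta)^{3/2},\qquad h:=\big(\eta s\ell^{d-2}/\lambda\big)^{1/(d-1)}.
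$$

The tiny balls will have radius $\ell$ and spacing $h$, and the final error will be of order $s$. For fixed $\eta$, the quantities $\ell/h$, $h/s$ and $L$ tend to zero with $\delta$. We will use the identities

$$
s^2L=\eta\ell^2,\qquad\ell^dh^{1-d}=\frac{\lambda\ell^2}{\eta s},\qquad\lambda\ell^4=\eta^3s^3\delta.\tag{7}
$$

Let $\{x_j\}$ be a maximal $h$-separated subset of $\Sigma$, with Voronoi cells $\Sigma_j\subset\Sigma$. Then $\Sigma_j\subset\overline{B_h(x_j)}$ and $\sigma(\Sigma_j)\le Ch^{d-1}$. A ball of radius $r\ge h$ contains at most $C(r/h)^{d-1}$ of the points $x_j$. We concentrate $\sigma$ on the tiny balls by setting

$$
\tilde\sigma:=\sum_j\sigma(\Sigma_j)\,\phi_\ell(\cdot-x_j),\qquad E:=G*(\sigma-\tilde\sigma).
$$

**Lemma 10.** *One has $\|E\|_{L^\infty(\mathbb R^d)}\le C\eta s$.*

*Proof.* Write

$$
E(x)=\sum_j\int_{\Sigma_j}\big(G(x-x')-(G*\phi_\ell)(x-x_j)\big)\,d\sigma(x').
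$$

If $|x-x_j|\ge2h$, then $(G*\phi_\ell)(x-x_j)=G(x-x_j)$, and the $j$-th term is bounded in modulus by $Ch^d|x-x_j|^{1-d}$. Summing over dyadic shells bounds these terms by $Ch|\log h|$.

At most $C$ terms remain. For $d\ge3$, each is bounded by $Ch+Ch^{d-1}\ell^{2-d}=Ch+C\eta s$, and $h|\log h|=o(s)$. For $d=2$, each is bounded by $Ch|\log\ell|$, and $h|\log h|\le h|\log\ell|\le h\lambda=\eta s$. ∎

**The exact aggregate.** Let $V,W$ be the radial functions on $\mathbb R^d\setminus\{0\}$ determined by

$$
V|_\Sigma=0,\quad V'=\tfrac12\operatorname{sign}(t)(R/|x|)^{d-1},\qquad W|_\Sigma=W'|_\Sigma=0,\quad\Delta W=\mathbb 1_{A_{r_0}}.
$$

Primes denote radial derivatives, and $r_0\le R/8$ is chosen below. We have $\Delta V=\sigma$. On $A_{R/2}$, the function $V$ is comparable to $|t|$, while $|W'|\le Cr_0$ and $|W|\le Cr_0|t|$.

Fix $\zeta\in C_c^\infty(A_{R/2})$ with $0\le\zeta\le1$ and $\zeta=1$ on $A_{R/4}$. Choose first $a>0$ and then $r_0>0$, depending only on $R$ and $d$, so small that $aV-W\ge aV/2$ on $A_{R/2}$ and that $P_0:=\zeta(aV-W)$ satisfies

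$$
P_0\le R/4,\qquad|\Delta P_0|\le\tfrac14\ \text{ outside }A_{R/4}.
$$

Define

$$
\hat P:=P_0+a\zeta\,(E+\|E\|_{L^\infty}).
$$

**The approximate penalized aggregate.** Define

$$
Q:=\hat P+a\,\Gamma_s*\tilde\sigma,\qquad q:=a\,\Gamma_s*\sigma.
$$

The function $q$ is radial and continuous, and it vanishes outside $A_s$. It satisfies $0\le q\le Cs$ everywhere and $q\ge cs$ on $A_{s/2}$. Since $\Delta E=\tilde\sigma-\sigma$, identity (3) gives $Q-\hat P-q=a(E*\phi_s-E)$. This function vanishes outside $A_{2s}$, so

$$
|Q-\hat P-q|\le C\eta s\,\mathbb 1_{A_{2s}}.\tag{8}
$$

**The state.** Let $\Phi_0\ge0$ be the radial solution of $-\Delta\Phi_0=q$ in $A_{2L}$ with zero boundary values. Its radial derivative vanishes somewhere, so integration gives $|\Phi_0'|\le Cs^2$ and $\Phi_0\le Cs^2L$.

Fix $\chi\in C_c^\infty(-2,2)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. Then $\Phi:=\chi(t/L)\Phi_0$ belongs to $C_c^2(A_{2L})$ and satisfies

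$$
0\le\Phi\le C\eta\ell^2,\qquad|\nabla\Phi|\le Cs^2,\qquad|\Delta\Phi+q|\le Cs^2L^{-1}\mathbb 1_{A_{2L}}.\tag{9}
$$

The balls $B_{2\ell}(x_j)$ are disjoint, and we denote their union by $H$. Finally, put

$$
b:=\Phi\sum_j\chi(|x-x_j|/\ell),\qquad\hat y:=\Phi-b,\qquad\hat f:=\hat P-\Delta\hat y.
$$

**Lemma 11.** *These functions have the following properties.*

*(i) The pair $(\hat P,\hat y)$ is regular in $B$, with $|\hat f|\le R$ and $\hat P\le C(|t|+\eta s)$.*

*(ii) The function $Q$ belongs to $\mathcal K$ and is supported in $A_{R/2}$. Moreover,*

$$
\mu_Q\le2+Cs^{-1}\mathbb 1_{A_{2s}}\ \text{ in }\Omega,\qquad c(s+|t|)\le Q\le C(s+|t|)\ \text{ in }A_{r_0}.
$$

*(iii) One has $0\le b\le C\eta\ell^2\mathbb 1_H$ and $\|\hat f-Q-\Delta b\|\le C\eta s^{3/2}$.*

*Proof.* ad (i): Lemma 10 gives $0\le P_0\le\hat P\le P_0+C\eta s$. On $A_{R/4}$,

$$
\mu_{\hat P}=1-\mathbb 1_{A_{r_0}}+a\tilde\sigma.
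$$

The function $E$ is harmonic outside $\overline{A_\ell}$, so $|\nabla E|\le C\eta s$ on the support of $\nabla\zeta$. Thus $|\Delta\hat P|\le\frac12$ outside $A_{R/4}$. It follows that $\hat P\in\mathcal K\cap C_c^1(B)$ and that $\mu_{\hat P}$ is bounded.

The non-negative function $\hat y$ vanishes on the balls $B_\ell(x_j)$ and outside $A_{2L}\subset A_{r_0}$. Hence $\hat y\mu_{\hat P}=0$. By (9),

$$
|\Delta\hat y|\le C(s+s^2/\ell+\eta)\le C\eta.
$$

This gives $|\hat f|\le R$.

ad (ii): We have $Q\ge\hat P\ge0$, and (3) gives

$$
\mu_Q=\mu_{\hat P}-a\tilde\sigma+a\tilde\sigma*\phi_s.
$$

Here $0\le\mu_{\hat P}-a\tilde\sigma\le2$ and $0\le\tilde\sigma*\phi_s\le Cs^{-1}\mathbb 1_{A_{2s}}$. On $A_{r_0}$ we have $Q\ge P_0\ge c|t|$. On $A_{s/2}$, estimate (8) gives $Q\ge q-C\eta s\ge cs$. The upper bound for $Q$ follows from (i) and (8).

ad (iii): The bound for $b$ follows from (9). Furthermore,

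$$
\hat f-Q-\Delta b=-(Q-\hat P-q)-(q+\Delta\Phi).
$$

By (8) and (9), its norm is at most $C\eta s^{3/2}+Cs^2L^{-1/2}\le C\eta s^{3/2}$. ∎

### 4.2 Estimates for the Penalized Aggregate

From now on the data satisfy (6), and $\beta$ has depth $\delta$. The function $\hat P$ is at most $C\eta s$ on $\Sigma$. We show that $P_\beta$ is at least $cs$ on half of $\Sigma$, with a corresponding bound along radial segments.

**Lemma 12.** *One has*

$$
\|P_\beta-Q\|_{L^2(B)}\le C\eta s^{3/2}.\tag{10}
$$

*Moreover, there is $\Sigma'\subset\Sigma$ with $\sigma(\Sigma')\ge\frac12\sigma(\Sigma)$ such that*

$$
P_\beta(x)\ge c(s+|t|)\qquad\text{whenever }x\in A_{r_0}\text{ and }Rx/|x|\in\Sigma'.
$$

*Proof. Step 1: Proof of (10).* Since $\delta\le\eta s^{3/2}$, Lemma 3 (iii) allows us to assume $f=f^\circ+\hat f$ in this step. Put

$$
X:=s^{-3/2}\|P_\beta-P^\circ-Q\|.
$$

We apply Lemma 8 (ii) with $P^\circ+Q$ and $b-y^\circ$ in place of $Q$ and $b$. The residual is $\hat f-Q-\Delta b$, and $(b-y^\circ)^+=b$. For small $\delta$, Lemma 11 gives $\|\mu_{P^\circ+Q}\|_{L^{k'}}\le Cs^{-1/k}$. Hence

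$$
s^3X^2\le C\eta s^3X+\frac{C\eta\ell^2}{\delta}\int_HP_\beta\,dx+C\delta\,(\delta^{1/2}/s)^{1/k}.\tag{11}
$$

Since $\Delta P_\beta\ge-1$, identity (3) gives $P_\beta\le P_\beta*\phi_s+Cs^2$ on $H$. Counting the points $x_j$ and using (7), we obtain

$$
|H|\le\frac{C\lambda\ell^2}{\eta s},\qquad\mathbb 1_H*\phi_s\le\frac{C\lambda\ell^2}{\eta s^2}\,\mathbb 1_{A_{2s}}.
$$

Lemma 11 (ii) and the Cauchy–Schwarz inequality give $\int_{A_{2s}}P_\beta\le Cs^2(1+X)$. Therefore

$$
\int_HP_\beta\,dx\le C\lambda\ell^2\eta^{-1}(1+X).
$$

Inserting this into (11) and using the last identity in (7) yields

$$
X^2\le C\eta X+C\eta^3(1+X)+C\eta^{-9}\lambda\,(\delta^{1/2}/s)^{1/k}.
$$

For fixed $\eta$, the last term tends to zero with $\delta$. Thus $X\le C\eta$.

*Step 2: Passage to radial segments.* Let $e:=P_\beta-Q$, which is of class $C^1$ on $B$. We have

$$
\|\Delta e\|_{L^1(B)}\le\int_\Omega\mu_{P_\beta}+\int_B\mu_Q\le C.
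$$

For $s\le r\le2r_0$, put $\vartheta_r:=\eta^{1/2}(s/r)^{3/4}\le1$. By (10),

$$
\|e\|_{L^1(A_{2r})}\le Cr^{1/2}\eta s^{3/2}=C\vartheta_r^2r^2.
$$

Inequality (4) with radius $\vartheta_rr$ now gives $\|\nabla e\|_{L^1(A_r)}\le C\vartheta_rr$. Taking suprema along the radial segment through each point of $\Sigma$, we find

$$
\int_\Sigma\sup_{|t|<r}|e|\,d\sigma\le C\big(r^{-1}\|e\|_{L^1(A_r)}+\|\nabla e\|_{L^1(A_r)}\big)\le C\vartheta_rr.
$$

Divide by $r$ and sum over $r=2^is\le2r_0$, $i\ge0$. This gives

$$
\int_\Sigma\sup_{|t|<r_0}\frac{|e|}{s+|t|}\,d\sigma\le C\eta^{1/2}.
$$

For small $\eta$, Chebyshev's inequality and the lower bound for $Q$ in Lemma 11 (ii) prove the second assertion. ∎

### 4.3 Estimates for the Individual Controls

We compare the effort which player 2 spends inside $B_R$, where that player's weight vanishes.

*Proof of Proposition 9. Step 1: Exact equilibria.* Let $u\in\mathcal E$ be arbitrary. By Lemma 3 (i), the function $p_2=-u_2$ is subharmonic in $B_R$ and satisfies $0\le p_2\le P$. Its spherical means are non-decreasing. Hence its mean over $B_R$ is at most its mean over the outer shell $D:=\{-\eta s<t<0\}$.

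Lemmas 3 (iii) and 8 (i) give $\|P-\hat P\|_{L^2(B)}\le\delta$. Together with Lemma 11 (i), this yields

$$
\int_{B_R}p_2\,dx\le\frac C{|D|}\int_DP\,dx\le C\eta s+C(\eta s)^{-1/2}\delta\le C\eta s.\tag{12}
$$

*Step 2: Leakage through the sphere.* Write $m=m_\beta$, and put

$$
g:=\mathbb 1_{B_R},\qquad p:=T_mg,\qquad\theta:=p/P_\beta.
$$

Test the equation for $p$ with $p$, test the equation for $P_\beta$ with $P_\beta\theta^2$, and subtract. We obtain $\int P_\beta^2|\nabla\theta|^2=\int P_\beta(g\theta-\theta^2)$. Since $g^2=g$, it follows that

$$
\int_{B_R}T_m(1-g)\,dx=\int_\Omega\big(P_\beta^2|\nabla\theta|^2+P_\beta(\theta-g)^2\big)\,dx.\tag{13}
$$

On a radial segment through a point of $\Sigma'$, consider

$$
I:=\int_{-r_0}^{r_0}\big((s+|t|)^2|\partial_t\theta|^2+(s+|t|)(\theta-g)^2\big)\,dt.
$$

There are $t_-\in(-r_0,-r_0/2)$ and $t_+\in(r_0/2,r_0)$ such that

$$
|\theta(t_-)-1|+|\theta(t_+)|\le CI^{1/2}.
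$$

By the Cauchy–Schwarz inequality, $|\theta(t_-)-\theta(t_+)|\le(2I/s)^{1/2}$. These two bounds force $I\ge cs$. Integrating over $\Sigma'$ and using Lemma 12 and (13), we get

$$
\int_{B_R}T_m(1-g)\,dx\ge cs.\tag{14}
$$

*Step 3: Comparison.* The function $v:=T_m\mathbb 1_{\Omega\setminus B}$ is subharmonic in $B$ and satisfies $0\le v\le P_\beta$. Since $Q$ vanishes on $B\setminus B_{3R/2}$, estimate (10) gives

$$
\int_{B_R}v\,dx\le C\int_{B\setminus B_{3R/2}}P_\beta\,dx\le Cs^{3/2}.
$$

By (6), we have $-u_2^\beta=T_mg_2\ge T_m(1-g)-v$. Combining this with (12) and (14) gives

$$
\int_{B_R}(u_2-u_2^\beta)\,dx\ge cs-Cs^{3/2}-C\eta s.
$$

Fix $\eta$ so small that all preceding assertions apply and $C\eta\le c/4$. For small $\delta$, the right-hand side is at least $cs/2$. Thus $\|u_2-u_2^\beta\|\ge c_B(\delta/\lambda)^{1/3}$. The choice of $\eta$, and hence $c_B$, is independent of $u$ and of the background pair. ∎

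## 5 Applications

### 5.1 Lower Bounds for Penalty Methods

We first determine the worst-case error for a given penalty.

**Theorem 13.** *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded domain. There are $c,C,\delta_0>0$, depending only on $\Omega,\kappa,k$, such that every penalty $\beta$ of depth $\delta\le\delta_0$ satisfies*

$$
c\Big(\frac\delta{\lambda(\delta)}\Big)^{1/3}\le\sup_{f,g_1,g_2}\operatorname{dist}(u^\beta,\mathcal E)\le C\delta^{1/3}.
$$

*The supremum runs over admissible two-player data, and $\lambda=1$ for $d\ge3$, $\lambda=|\log\delta|$ for $d=2$. In the lower bound, $g_1$ can be taken as the characteristic function of a fixed ball, and $f\in C_c(\Omega)$ can be chosen to depend on $\beta$ only through $\delta$.*

*Proof.* The upper bound is Theorem 6. For the lower bound, apply Proposition 9 in a fixed ball, with zero background pair and $f=\hat f$. ∎

The source in this theorem depends on $\delta$. The next result shows that allowing the constant to depend on the game does not lead to a better exponent.

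**Theorem 14.** *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded domain, and let $\omega:(0,1)\to(0,\infty)$ satisfy $\omega(\delta)\to0$ as $\delta\to0$. There are admissible two-player data with $f\in C_c(\Omega)$ and a sequence $\delta_j\to0$ such that*

$$
\operatorname{dist}(u^\beta,\mathcal E)\ge\omega(\delta_j)\Big(\frac{\delta_j}{\lambda(\delta_j)}\Big)^{1/3}
$$

*for every $j$ and every penalty $\beta$ of depth $\delta_j$.*

*Proof.* Fix a sequence of disjoint closed balls in a compact subset of $\Omega$. We choose balls $B^j$, depths $\delta_j$ and regular pairs in $B^j$ inductively.

Inside the $j$-th closed ball, choose $B^j=B_{2R_j}(a_j)$ so small that

$$
R_j\le2^{-j},\qquad|B^j|^{1/2}\le2^{-j}\delta_i\quad\text{for all }i<j.
$$

Apply Proposition 9 in $B^j$, using the sum of the previously chosen pairs as background. Take $\delta_j\le2^{-j}$ so small that the proposition applies and $\omega(\delta_j)\le c_{B^j}$. Denote the resulting source by $f_j$.

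The functions $f_j$ have disjoint supports and satisfy $|f_j|\le2^{-j}$. Hence $f:=\sum_jf_j$ belongs to $C_c(\Omega)$ and $|f|\le1$. Moreover,

$$
\Big\|f-\sum_{i\le j}f_i\Big\|\le\sum_{i>j}|B^i|^{1/2}\le\delta_j.
$$

Let $g_1$ be the characteristic function of $\bigcup_jB_{R_j}(a_j)$, and let $g_2=1-g_1$. These data satisfy (6) for every $j$. ∎

### 5.2 Application to the Penalty of Hintermüller and Stengl

The scheme in [HS20, Section 5.3] corresponds to $\beta=\gamma\pi_\varepsilon'$, where

$$
\pi_\varepsilon'(z)=\begin{cases}0,&z\le0,\\z^2/(2\varepsilon),&0<z<\varepsilon,\\z-\varepsilon/2,&z\ge\varepsilon.\end{cases}
$$

We denote its equilibrium by $u^{\gamma,\varepsilon}$.

**Corollary 15.** *Consider admissible two-player data, $0<\varepsilon\le1$, and sufficiently large $\gamma$.*

*(i) If $d\ge3$, then the supremum of $\operatorname{dist}(u^{\gamma,\varepsilon},\mathcal E)$ over the data is bounded above and below by constant multiples of*

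$$
(\varepsilon/\gamma)^{1/6}+\gamma^{-1/3}.
$$

*The worst-case order is thus $\gamma^{-1/6}$ for fixed $\varepsilon$, and no coupling of $\varepsilon$ to $\gamma$ improves on $\gamma^{-1/3}$.*

*(ii) If $d\ge2$, there is one game such that, for every fixed $\varepsilon$ and every $\alpha>1/6$,*

$$
\limsup_{\gamma\to\infty}\gamma^\alpha\operatorname{dist}(u^{\gamma,\varepsilon},\mathcal E)=\infty.
$$

*Proof.* Put $\delta:=\max\{\sqrt{\varepsilon/\gamma},1/\gamma\}$. For $z\ge0$,

$$
\tfrac\gamma2\min\{z^2/\varepsilon,z\}\le\beta(z)\le\gamma\min\{z^2/\varepsilon,z\}.
$$

We have $\gamma\delta^2/\varepsilon\ge1$ and $\gamma\delta\ge1$, with equality in at least one of them. Therefore

$$
\tfrac12\min\{\tau,\tau^2\}\le\beta(\tau\delta)\le\max\{\tau,\tau^2\}.
$$

Thus $\beta$ is a penalty of depth $\delta$. Assertion (i) follows from Theorem 13. Assertion (ii) follows from Theorem 14 with $\omega(\delta)=1/|\log\delta|$ and $\gamma_j=\varepsilon/\delta_j^2$. ∎

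## 6 Conclusion

For the games (1), the subsequential convergence in [HS20, Lemma 34] can be strengthened to strong convergence of the whole family, with exponent $1/3$ in the penetration depth. In dimension at least two, this exponent cannot be increased, even if the error is measured against the nearest Nash equilibrium. The same restriction applies to any error analysis for a class of convex games containing (1). We have not determined the sharp rate for $d=1$ or for smoother sources, nor whether the logarithm for $d=2$ can be removed.

## A Appendix

Theorem 6 requires a bound for $T_{m_1}g-T_{m_0}g$ in terms of $T_{m_1}1-T_{m_0}1$. For nested domains and ordered measures, bounds of this type appear in [Buc00, Lemma 3.6] and [BBV14, Lemma 3.4]. Our potentials need not be ordered, so we include a proof. It uses the following result from [CJK02]. The continuity assumption made there is not needed; see [Vel14] and [BV14, Section 2.4].

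**Theorem 16** (Caffarelli–Jerison–Kenig). *Let $v_1,v_2\in H^1(B_1)$ be non-negative, with $v_1v_2=0$ and $\Delta v_i\ge-1$. Put $I_i(r):=r^{-2}\int_{B_r}|\nabla v_i|^2|x|^{2-d}\,dx$. Then*

$$
I_1(r)I_2(r)\le C_d\big(1+I_1(1)+I_2(1)\big)^2\qquad\text{for }0<r<\tfrac12.
$$

The use of such a formula to bound a gradient on a zero set goes back to [ACF84].

**Lemma 17.** *Let $0\le m\in L^\infty(\Omega)$, $P=T_m1$, $g\in L^\infty(\Omega)$ and $\theta_g=T_mg/P$. Then*

*(i) $2\int_\Omega P|\nabla\theta_g|^2\,dx+\|\theta_g-g\|^2\le\|g\|^2$;*

*(ii) $P|\nabla\theta_g|\le C\|g\|_{L^\infty}$ in $\Omega$, with $C$ independent of $m$.*

*Proof.* For bounded $g,\tilde g$, the product rule gives

$$
(-\Delta+m)(P\theta_g\theta_{\tilde g})=g\theta_{\tilde g}+\tilde g\theta_g-\theta_g\theta_{\tilde g}-2P\nabla\theta_g\cdot\nabla\theta_{\tilde g}.\tag{15}
$$

ad (i): Put $v:=P\theta_g^2$ and $D:=2P|\nabla\theta_g|^2+(\theta_g-g)^2$. By (15), we have $-\Delta v+mv+D=g^2$. Density and Fatou's lemma give

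$$
(\nabla v,\nabla\varphi)+\int D\varphi\le\int g^2\varphi\qquad\text{for }0\le\varphi\in H_0^1(\Omega).
$$

Choosing $\varphi=\min\{1,nv\}$ and letting $n\to\infty$ yields $\int_{\{v>0\}}D\le\int_{\{v>0\}}g^2$. On $\{v=0\}=\{\theta_g=0\}$, we have $D=g^2$ almost everywhere.

ad (ii): By scaling, assume $|g|\le\frac12$. Fix a point of $\Omega$, taken as the origin, and put $v:=T_m(g-\theta_g(0))$. Then

$$
v(0)=0,\qquad\nabla v(0)=P(0)\nabla\theta_g(0),\qquad|v|\le w.
$$

Extend $v_1:=v^+$ and $v_2:=(-v)^+$ by zero. Testing the equation for $v$ with $\varphi\min\{1,nv_i\}$, where $0\le\varphi\in C_c^\infty(\mathbb R^d)$, shows that $\Delta v_i\ge-1$ in $\mathbb R^d$.

Each mollification $\tilde v$ of $v_i$ satisfies $2|\nabla\tilde v|^2\le\Delta(\tilde v^2)+2\tilde v$. Integrate this against $\Gamma_2$, and use (3) together with $\Gamma_2\ge c|x|^{2-d}$ on $B_1$. Fatou's lemma then gives $I_i(1)\le C$.

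Since $v$ is $C^1$ near the origin, both $I_i(r)$ tend to $c_d|\nabla v(0)|^2$ as $r\to0$, with $c_d>0$. Theorem 16 now gives $|\nabla v(0)|\le C$. ∎

**Proposition 18.** *For $0\le m_0,m_1\in L^\infty(\Omega)$ and $|g|\le1$,*

$$
\|T_{m_1}g-T_{m_0}g\|\le C\,\|T_{m_1}1-T_{m_0}1\|^{2/3},
$$

*where $C$ depends only on $\Omega$.*

*Proof.* Put $P_i:=T_{m_i}1$ and $Z:=P_1-P_0$. For $\tau\in[0,1]$, define

$$
P_\tau:=P_0+\tau Z,\qquad m_\tau:=\frac{(1-\tau)m_0P_0+\tau m_1P_1}{P_\tau}.
$$

The potentials $m_\tau$ are uniformly bounded, and $P_\tau=T_{m_\tau}1$. Their derivative $\dot m_\tau=(m_1-m_0)P_0P_1/P_\tau^2$ is bounded, locally uniformly for $\tau\in(0,1)$. It satisfies $(-\Delta+m_\tau)Z=-\dot m_\tau P_\tau$.

Fix $\tilde g\in L^\infty(\Omega)$, and let $\Lambda(\tau):=(\tilde g,T_{m_\tau}g)$. By the resolvent identity and dominated convergence, $\Lambda$ is continuous on $[0,1]$ and continuously differentiable on $(0,1)$. With the quotients formed for $m_\tau$,

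$$
\Lambda'(\tau)=-\int\dot m_\tau P_\tau^2\theta_g\theta_{\tilde g}
=\int Z\big(g\theta_{\tilde g}+\tilde g\theta_g-\theta_g\theta_{\tilde g}-2P_\tau\nabla\theta_g\cdot\nabla\theta_{\tilde g}\big).
$$

Here we tested (15) with $Z\in H_0^1(\Omega)\cap L^\infty(\Omega)$. This is permitted because the right-hand side of (15) is integrable by Lemma 17 (i). The same lemma gives $\|\theta_{\tilde g}\|\le2\|\tilde g\|$ and

$$
|\Lambda'(\tau)|\le C\|\tilde g\|\Big(\|Z\|+\Big(\int Z^2P_\tau|\nabla\theta_g|^2\Big)^{1/2}\Big).
$$

With $\tau_*:=\min\{\tau,1-\tau\}$, we have $|Z|\le P_\tau/\tau_*$. Hölder's inequality and both parts of Lemma 17 yield

$$
\int Z^2P_\tau|\nabla\theta_g|^2\le\Big(\int|Z|^3P_\tau|\nabla\theta_g|^2\Big)^{2/3}\Big(\int P_\tau|\nabla\theta_g|^2\Big)^{1/3}\le C\tau_*^{-2/3}\|Z\|^{4/3}.
$$

Since $\|Z\|\le\|w\|$, we conclude that $|\Lambda'(\tau)|\le C\tau_*^{-1/3}\|Z\|^{2/3}\|\tilde g\|$. Integrating over $\tau$ and taking the supremum over bounded $\tilde g$ with $\|\tilde g\|\le1$ proves the claim. ∎
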